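\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PR}{\mathbf{Pr}}

\title{A Short Proof of the Gavinsky--Pudl\'ak Entropy Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much work does it take to bound from below the joint entropy of
pairwise independent, non-constant bits with arbitrary biases? Gavinsky
and Pudl\'ak did it with an orthogonal matrix, a truncation of the
distribution and Cantelli's inequality.

We obtain their bound, slightly strengthened, by taking the expectation
of one square and applying Jensen's inequality once. The square alone
gives their min-entropy bounds for pairwise independent variables over
any finite alphabet. As a by-product, we show that the least joint
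entropy of pairwise independent finite-outcome variables whose entropies
sum to $L$ is $\log(1+L)+O(1)$.
\end{abstract}

\section{Introduction}

Pairwise independence is useful in derandomization because it is cheap:
about $\log n$ random bits generate $n$ pairwise independent ones.
Babai~\cite{Bab13} showed that logarithmic entropy is also necessary,
provided that the probabilities of the individual bits stay away from
$0$ and $1$. Gavinsky and Pudl\'ak~\cite{GP16} then proved explicit
bounds for non-constant bits with arbitrary biases, one on the Shannon
entropy (their Theorem~3.1) and one on the min-entropy (their
Theorem~3.2). For unbiased bits both equal $\log(n+1)$.

Their proof, which develops an argument of Lancaster~\cite{Lan65}, is the
only one we know of for the general Shannon entropy bound. It builds a
matrix from the distribution, checks that the columns are orthonormal,
and completes it to an orthogonal matrix, whose rows then bound the
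probabilities of the individual strings. Next it chooses a threshold,
discards the strings for which that bound is poor, and controls the
discarded mass by Cantelli's inequality. For larger alphabets the matrix
is complex, and its phases come from a separate claim about Minkowski
sums of circles.

The purpose of this note is to do without these tools. We keep
from~\cite{GP16} the plan of bounding the probability of each string and
then averaging. For the first step we fix the string and take the second
moment of a weighted count of the coordinates that agree with it. The
alphabet plays no role in this count, so the binary and the general case
have the same proof. For the second step we discard nothing: the function
$\log(1+x)/x$ is convex, and Jensen's inequality finishes the proof. The
resulting bound has no threshold to optimize, and it is strictly larger
than that of~\cite{GP16} unless all the bits are unbiased.

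The inequality of the first step is not new. For bits it is
inequality~(2) of~\cite{GP16}, and in general it is an instance of the
weighted second-moment bound of Gallot~\cite{Gal66} and
Kounias~\cite{Kou68} on the probability of a union. Benjamini,
Gurel-Gurevich and Peled~\cite[Section~4.8]{BGP12} obtained it for the
all-ones string of identically distributed bits, from the moments of the
number of ones. They also noted that for unbiased bits it applies to
every string, which gives min-entropy at least $\log(n+1)$. Applying
Jensen's inequality under a size-biased distribution, as we do in the
second step, is a standard device as well. Our contribution is to see
that these two elementary steps give the full theorems. (The later
Fourier-analytic bounds of Bhangale and Potukuchi~\cite{BP17} concern a
different range: unbiased bits that are $d$-wise independent with $d$
linear in $n$.)

The main proof is contained in Section~\ref{s:binary}. Afterwards we use
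the same method on a problem from~\cite{Bab13} that is recalled at the end
of~\cite{GP16}: to bound the joint entropy of pairwise independent
variables in terms of the sum $L$ of their entropies.\footnote{The
parameter is printed in~\cite{GP16} as $\sum_jX_j$, which we read as
$\sum_jH[X_j]$.} For finite-outcome variables we determine the best bound
up to an additive constant.

\section{Preliminaries}

Throughout, $X=(X_1,\dots,X_n)$ is a string of $n\ge1$ random variables,
each with finitely many outcomes. We put $p(a)=\PR[X=a]$ and
$p_j(x)=\PR[X_j=x]$. With $\log$ denoting the binary logarithm, the
entropy and the min-entropy of $X$ are
\[
H[X]=\sum_a p(a)\log\frac1{p(a)},\qquad
H_{\min}[X]=\min_a\log\frac1{p(a)}.
\]
Here and below, $a$ ranges over the support of $X$. We call the variables
$d$-wise independent if any $d$ of them are mutually independent.

We shall use that variances of pairwise independent variables add, and
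that the function
\[
g(x)=\frac{\log(1+x)}x=\frac1{\ln2}\int_0^1\frac{du}{1+ux}\qquad(x>0)
\]
is convex, because the integrand is convex in $x$.

\section{Lower bounds}

\subsection{Pairwise independent binary variables}\label{s:binary}

The comparison of $H[X]$ with the supremum below is Theorem~3.1
of~\cite{GP16}.

\begin{theorem}\label{t:main}
Let $X_1,\dots,X_n$ be pairwise independent $\{0,1\}$-valued variables
with $q_j=\PR[X_j=1]\in(0,1)$, and let
$V=\sum_{j=1}^n\frac{(1-2q_j)^2}{q_j(1-q_j)}$. Then
\[
H[X]\ \ge\ \frac{\log(n+1+V/n)}{1+V/n^2}
\ \ge\ \sup_{0<t\le n}\frac{\log(n+1-t)}{1+V/t^2}.
\]
\end{theorem}

We first bound the probability of a single string. Define
\[
s(a)=\sum_{j=1}^n\Bigl(\frac1{p_j(a_j)}-1\Bigr)\ \ge0 .
\]

\begin{lemma}\label{l:atom}
If $X_1,\dots,X_n$ are pairwise independent (binary or not), then
$1/p(a)\ge1+s(a)$ for every $a$ in the support.
\end{lemma}

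\begin{proof}
Let $Z_j=\mathbf 1[X_j=a_j]/p_j(a_j)-1$. This variable has mean $0$, and
its variance $1/p_j(a_j)-1$ is also its value on the event $X=a$. The
$Z_j$ are pairwise independent, so
\[
1+s(a)=\E\bigl[(1+Z_1+\dots+Z_n)^2\bigr]
\ \ge\ p(a)\,\bigl(1+s(a)\bigr)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The variable $1/p_j(X_j)$ has mean $2$ and variance
$\frac1{q_j}+\frac1{1-q_j}-4=\frac{(1-2q_j)^2}{q_j(1-q_j)}$. Hence
$\E[s(X)]=n$ and, by pairwise independence, $\E[s(X)^2]=n^2+V$. The
weights $p(a)s(a)/n$ are positive and sum to $1$, so the lemma and
Jensen's inequality give
\[
H[X]\ \ge\ \sum_a p(a)s(a)\,g\bigl(s(a)\bigr)
\ \ge\ n\,g\Bigl(\frac{n^2+V}{n}\Bigr)
\ =\ \frac{\log(n+1+V/n)}{1+V/n^2}.
\]
Finally, for $0<t\le n$ this numerator is at least $\log(n+1-t)\ge0$ and
this denominator is at most $1+V/t^2$.
\end{proof}

The min-entropy bound, Theorem~3.2 of~\cite{GP16}, needs only the lemma.

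\begin{theorem}\label{t:min}
Under the assumptions of Theorem~\ref{t:main},
\[
H_{\min}[X]\ge\log\Bigl(1+\sum_{j=1}^n
\min\Bigl\{\frac{1-q_j}{q_j},\frac{q_j}{1-q_j}\Bigr\}\Bigr).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{l:atom}: the $j$th term of $s(a)$ is one of the two
fractions.
\end{proof}

\subsection{Pairwise independent finite-outcome variables}

Larger alphabets require no further argument.

\begin{theorem}\label{t:fin}
Let $X_1,\dots,X_n$ be pairwise independent finite-outcome variables,
none of which takes any value with probability above $w$. Then
\[
H_{\min}[X]\ge\log\Bigl(1+\frac{1-w}w\,n\Bigr).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{l:atom}: each term of $s(a)$ is at least $1/w-1$.
\end{proof}

For $w\ge1/2$ this is Theorem~3.4 of~\cite{GP16}. For $w<1/2$ it improves
the bound $\log(n+1)$ given there.

We turn to the bound in terms of the sum of the entropies, which is not
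needed for any of the results of~\cite{GP16}. Its proof conditions on one
coordinate at a time, in the spirit of de Caen's bound on the probability
of a union~\cite{dC97}.

\begin{theorem}\label{t:L}
Let $X_1,\dots,X_n$ be pairwise independent finite-outcome variables with
$L=\sum_jH[X_j]>0$, and let $\ell=\log(1+L\ln2)$. Then
\[
H[X]\ge\frac{L\ell}{L+\ell}.
\]
\end{theorem}

\begin{proof}
Multiply $H[X]$, $L$ and $\ell$ by $\ln2$. Thus, within this proof,
entropies are taken with natural logarithms and $\ell=\ln(1+L)$. For
$x\ge0$ let $\Lambda(x)=\int_0^1(1+x)^u\,du$, so that
$x=\Lambda(x)\ln(1+x)$. Since $\Lambda$ is positive, increasing and
concave, $f=1/(1+\Lambda)$ is decreasing and convex.

Put $I=\ln(1/p(X))$, $I_j=\ln(1/p_j(X_j))$, $T=\sum_jI_j$ and
$R_j=T-I_j$. We have $I\ge I_j$ because $p(a)\le p_j(a_j)$. The
inequality $y-1\ge\ln y$ gives $s(X)\ge T\ge R_j\ge0$, and so
$I\ge\ln(1+R_j)$ by Lemma~\ref{l:atom}. Therefore, for every $j$,
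\[
T=I_j+\Lambda(R_j)\ln(1+R_j)\le I\bigl(1+\Lambda(R_j)\bigr),
\]
that is, $I\ge Tf(R_j)$. Averaging over $j$ with the weights $I_j/T$
yields
\[
I\ge\sum_{j=1}^n I_j\,f(R_j),
\]
which is also true when $T=0$. By pairwise independence,
$\E[R_j\mid X_j]=\sum_{k\ne j}\E[I_k]\le L$, so Jensen's inequality gives
$\E[f(R_j)\mid X_j]\ge f(L)$. As $I_j$ is a non-negative function of
$X_j$,
\[
H[X]=\E[I]\ge\sum_{j=1}^n\E[I_j]\,f(L)=Lf(L)=\frac{L\ell}{L+\ell}.
\qedhere
\]
\end{proof}

\subsection{$d$-wise independent unbiased binary variables}

For completeness we deduce Theorem~3.6 of~\cite{GP16}. The reduction is
the one used there, based on an idea from~\cite{ABI86}, and we have not
changed it.

\begin{corollary}
Let $X_1,\dots,X_n$ be $d$-wise independent unbiased bits, where
$2\le d\le n$. Put $r=\lfloor d/2\rfloor$ and
$N=\sum_{i=0}^r\binom ni$. Then $H_{\min}[X]\ge\log N$, and for odd $d$
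we have $H_{\min}[X]\ge\log\bigl(N+\binom{n-1}r\bigr)$.
\end{corollary}

\begin{proof}
Let $\mathcal F$ consist of the non-empty subsets of $\{1,\dots,n\}$ of
size at most $r$ and, if $d$ is odd, also of those of size $r+1$ that
contain $1$. Every member of $\mathcal F$, and the symmetric difference
of any two distinct members, has between $1$ and $d$ elements. So the
bits $Y_A=\bigoplus_{j\in A}X_j$, $A\in\mathcal F$, are unbiased, and so
is the sum modulo $2$ of any two of them. They are therefore pairwise
independent. As $Y=(Y_A)_{A\in\mathcal F}$ is a function of $X$,
Theorem~\ref{t:min} gives
$H_{\min}[X]\ge H_{\min}[Y]\ge\log(1+|\mathcal F|)$.
\end{proof}

\section{Upper bounds}

The classical construction by linear forms shows how close these bounds
are to the truth. Let $k$ be a prime power, $r\ge1$ and
$n=(k^r-1)/(k-1)$. Choose non-zero vectors $v_1,\dots,v_n$, one from each
line through the origin of $\mathbb F_k^r$, and let $X_j=v_j\cdot U$ with
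$U$ uniform in $\mathbb F_k^r$. Any two of the $v_j$ are linearly
independent, so the $X_j$ are uniform and pairwise independent. They
determine $U$, and hence
\[
H[X]=H_{\min}[X]=r\log k=\log\bigl(1+(k-1)n\bigr).
\]
For these $n$, then, Theorem~\ref{t:fin} is tight at $w=1/k$. The case
$k=2$ is the known tight example for Theorems~\ref{t:main}
and~\ref{t:min}. It also matches Theorem~\ref{t:L} up to an additive
constant.

\begin{corollary}\label{c:L}
For $L>0$, the infimum of $H[X]$ over all finite strings of pairwise
independent finite-outcome variables with $\sum_jH[X_j]=L$ is
$\log(1+L)+O(1)$, with an absolute implied constant.
\end{corollary}

\begin{proof}
Theorem~\ref{t:L} gives $H[X]\ge\ell-\ell^2/L$. Here
$\ell\ge\log(1+L)-1$, and $\ell^2/L$ is bounded on $L>0$. Conversely, let
$m=\lfloor L\rfloor$. Take $m$ of the above variables with $k=2$ and
$r=\lceil\log(m+1)\rceil$ (none if $m=0$), and append an independent bit
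of entropy $L-m$. The joint entropy is at most $\log(1+L)+2$.
\end{proof}

\section{Conclusions}

All the entropy lower bounds of~\cite{GP16} come from the single square in
Lemma~\ref{l:atom}, followed in the case of Shannon entropy by one use of
convexity. We do not claim that Theorem~\ref{t:main} is optimal for biased
bits, and we do not know the least joint entropy for general prescribed
biases. Nor do we know the exact additive term in Corollary~\ref{c:L}.
As $L\to\infty$, Theorem~\ref{t:L} gives $H[X]\ge\log L-0.53-o(1)$, while
the linear construction has $H[X]=\log(1+L)$ whenever $L=2^r-1$.

\end{document}
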